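\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\algo}{\mathbb{A}}
\newcommand{\hsc}{\mathcal{H}}
\newcommand{\rp}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\lie}{\mathfrak{L}}
\newcommand{\kk}{\mathfrak{K}}

\title{The Boundary of (Im)possibility for Collective Intelligence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muandet showed that a rational, Paretian learning algorithm that ignores irrelevant hypotheses must follow a single environment if it is invariant under all positive affine recalibrations of the environments' risks. We determine how much invariance this conclusion needs. For every group of affine recalibrations, and every group generated by smooth flows of possibly nonlinear recalibrations, collective learning is possible if and only if the group preserves a landmark in one environment, or a common level or a common unit between two. The algorithm is not assumed to be continuous or neutral. Consequently, for any number of environments, two recalibrations arbitrarily close to the identity already force the impossibility, whereas one never does. For the weaker requirement of quasi-transitive choice, we also characterize the affine groups that force an oligarchy.
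\end{abstract}

\section{Introduction}

Predictive models are often trained on risks reported by several hospitals, devices, or demographic groups. Federated averaging adds these risks \citep{McMahan17}, and group distributionally robust optimization takes their maximum \citep{Sagawa20}. Both operations presuppose that numbers from different environments can be compared. Yet each environment may change its loss, its units, or its instruments, and such changes should not decide which model is learned.

\citet{Muandet22} turned this tension into a theorem. With at least two environments and three hypotheses, no rational algorithm satisfies Pareto Optimality (PO), Independence of Irrelevant Hypotheses (IIH), Invariance Restriction (IR), and Collective Intelligence (CI). This is the learning counterpart of the cardinal version, due to \citet{Sen70}, of the theorem of \citet{Arrow50}. The IR axiom asks for invariance under a $2n$-parameter group, in which each of the $n$ environments shifts and rescales its risk independently. In an application, the possible recalibrations may instead be few, coupled across environments, or nonlinear.

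Social choice theory has analysed many particular invariance groups \citep{dAspremont77,Roberts80,Bossert04}, including products of standard measurement scales over subpopulations \citep{KW00}. Here we treat the group itself as the unknown and ask: \emph{For which families of recalibrations is collective learning impossible?}

\subsection{Our Contributions}

We replace IR by invariance under a given group $G$, written IR($G$), and keep the other axioms.
\begin{itemize}
\item We give a necessary and sufficient condition for impossibility when $G$ is any subgroup of the group in IR, or any group generated by smooth flows (Theorem~\ref{thm:main}). The first class includes discrete and non-closed groups, and the second includes infinite-dimensional ones. There are exactly three escapes, each involving at most two environments.
\item We deduce that IR can be replaced by invariance under one common shift and one fixed rescaling. Almost every pair of affine recalibrations works as well, and the number two is optimal (Corollary~\ref{cor:two}).
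\item We weaken rationality to quasi-transitivity and characterize the affine groups under which every algorithm is an oligarchy (Theorem~\ref{thm:olig}). Two recalibrations again suffice, but the boundary is different.
\end{itemize}

Section~\ref{sec:choice} recalls the model. Section~\ref{sec:collective} states the results and proves their impossibility halves, and Section~\ref{sec:possible} constructs the matching algorithms. Section~\ref{sec:implications} compares the results with earlier work and interprets them. Section~\ref{sec:conclusion} discusses their limits.

\section{Algorithmic Choice}\label{sec:choice}

We use the choice-theoretic model of \citet{Muandet22}.

\subsection{Learning Structure}

Let $H$ be a set of at least three hypotheses and $B$ the collection of its finite non-empty subsets. A \emph{learning algorithm} $\algo$ assigns to each $\hsc\in B$ a non-empty set $\algo(\hsc)\subseteq\hsc$. We use finite sets because an arbitrary risk need not attain its minimum on an infinite one. The impossibility proofs need only sets of size at most three, so they apply to every $B$ containing those sets.

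\subsection{Rational Algorithms}

For distinct $f,g\in H$, write $f\succ g$ if $\algo(\{f,g\})=\{f\}$.

\begin{definition}
The algorithm $\algo$ is \emph{rational}, or internally consistent, if for all $\mathcal G\subseteq\mathcal F$ in $B$:
\begin{enumerate}
\item[($\alpha$)] $\algo(\mathcal F)\cap\mathcal G\subseteq\algo(\mathcal G)$;
\item[($\beta$)] if $\algo(\mathcal F)\cap\algo(\mathcal G)\ne\emptyset$, then $\algo(\mathcal G)\subseteq\algo(\mathcal F)$.
\end{enumerate}
It is \emph{quasi-transitive} if $\succ$ is transitive.
\end{definition}

An algorithm is rational if and only if it selects the best elements of a complete and transitive relation \citep{Sen71}. Rational algorithms are therefore quasi-transitive.

\section{Collective Learning}\label{sec:collective}

\subsection{Risk Profiles and Recalibrations}

Fix $n\ge2$ environments. A \emph{risk profile} is a map $\rp=(r_1,\dots,r_n):H\to\rr^n$, and an \emph{aggregation function} $F$ assigns an algorithm $\algo_\rp$, with strict relation $\succ_\rp$, to every profile. We call $F$ rational or quasi-transitive if every $\algo_\rp$ is so. Symmetry between environments is not imposed. For vectors, $x\le y$ and $x\ll y$ denote weak and strict inequality in every coordinate, and $\one$ is the all-ones vector.

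A \emph{recalibration} is a tuple $\vp=(\vp_1,\dots,\vp_n)$ of increasing homeomorphisms of $\rr$, acting coordinatewise on $\rr^n$. We consider two classes of groups of recalibrations.
\begin{itemize}
\item $G$ is \emph{affine} if $\vp_i(t)=a_i(\vp)+b_i(\vp)t$ for all $\vp\in G$ and $i\in[n]$. Each slope $b_i:G\to(0,\infty)$ is then a homomorphism.
\item $G$ is \emph{flow-generated} if it is generated by the flows of some family of tuples $X=(X_1,\dots,X_n)$ of complete $C^\infty$ vector fields on $\rr$. The flow of a tuple runs its $n$ components for the same time.
\end{itemize}

\subsection{The Axiomatic Method}

The axioms on $F$ are as follows.
\begin{itemize}
\item[(PO)] If $\rp(f)\ll\rp(g)$, then $f\succ_\rp g$.
\item[(IIH)] If $\rp$ and $\rp'$ agree at $f$ and $g$, then $\algo_\rp(\{f,g\})=\algo_{\rp'}(\{f,g\})$.
\item[(IR($G$))] $\algo_{\vp\circ\rp}=\algo_\rp$ for every profile $\rp$ and every $\vp\in G$.
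\item[(CI)] There is no \emph{dictator}, that is, no $i$ such that $r_i(f)<r_i(g)$ always implies $f\succ_\rp g$.
\end{itemize}
We call $F$ \emph{$G$-admissible} if it satisfies PO, IIH, and IR($G$). The original IR is the case of the full affine group. Invariance under a set of recalibrations is equivalent to invariance under the group it generates.

The following structures will decide whether CI can be added.

\begin{definition}\label{def:escape}
Let $G$ be a group of recalibrations.
\begin{itemize}
\item A \emph{landmark} for environment $i$ is a closed set $\Gamma\subset\rr$, neither empty nor all of $\rr$, with $\vp_i(\Gamma)=\Gamma$ for all $\vp\in G$.
\item A \emph{common level} for $i\ne j$ is an increasing or decreasing homeomorphism $\sigma$ of $\rr$ with $\sigma\circ\vp_i=\vp_j\circ\sigma$ for all $\vp\in G$.
\item A \emph{common unit} for $i\ne j$ consists of continuous, strictly increasing maps $\theta_i,\theta_j:\rr\to\rr$, not necessarily onto, and a function $\lambda:G\to(0,\infty)$, such that $\theta_k\circ\vp_k-\lambda(\vp)\theta_k$ is a constant function for each $\vp\in G$ and $k\in\{i,j\}$.
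\end{itemize}
We call $G$ \emph{isolating} if it has none of these.
\end{definition}

For affine groups we will show that it is enough to test three explicit conditions:
\begin{itemize}
\item[(A1)] for some $i$, the maps $\vp_i$ have a common fixed point or form a cyclic group of translations;
\item[(A2)] for some $i\ne j$, $b_i=b_j$ on $G$;
\item[(A3)] for some $i\ne j$ and $c\ne0$, $b_j=1$ and $\log b_i=c\,a_j$ on $G$.
\end{itemize}
Under (A1), the fixed point or any orbit of the cyclic group is a landmark. Under (A2), the identity maps give a common unit. Under (A3), so do $\theta_i(t)=t$ and $\theta_j(t)=e^{ct}/c$. Thus an isolating affine group satisfies none of (A1)--(A3).

\subsection{Impossibility of Collective Intelligence}

\begin{lemma}\label{lem:dictator}
Suppose that $G$ is affine and satisfies none of (A1)--(A3), or that $G$ is flow-generated and isolating. Then every rational $G$-admissible $F$ has a dictator $i$, and
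\[
\algo_\rp(\hsc)\subseteq\operatorname*{arg\,min}_{h\in\hsc}r_i(h)\qquad\text{for all $\rp$ and all $\hsc\in B$.}
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $G$ be affine or flow-generated. No rational aggregation function satisfies PO, IIH, IR($G$), and CI if and only if $G$ is isolating. An affine group is isolating if and only if it satisfies none of (A1)--(A3).
\end{theorem}

The full affine group is isolating, which recovers Theorem~1 of \citet{Muandet22}. Much smaller groups are isolating too.

\begin{corollary}\label{cor:two}
Fix $\ve\ne0$ and pairwise distinct positive numbers $c_1,\dots,c_n$, none equal to $1$. No rational aggregation function satisfies PO, IIH, CI, and the two identities
\[
\algo_{(r_1+\ve,\dots,r_n+\ve)}=\algo_\rp=\algo_{(c_1r_1,\dots,c_nr_n)}\qquad\text{for all }\rp.
\]
The same holds with Lebesgue-almost every pair of affine recalibrations in place of these two. It holds for no single recalibration, affine or not.
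\end{corollary}

\begin{remark}
Lemma~1 of \citet{Muandet22} states the inclusion in Lemma~\ref{lem:dictator} as an equality. Only the inclusion is valid, since minimizing $r_1$ and breaking ties by $r_2$ satisfies the axioms of that lemma. The impossibility theorem there is unaffected.
\end{remark}

Quasi-transitivity always permits CI, for example by keeping all hypotheses that are not strictly dominated. The relevant obstruction is then an oligarchy \citep{Gibbard14}. We call $F$ \emph{oligarchic} if there is a non-empty $D\subseteq[n]$ such that, for all $\rp,f,g$,
\[
r_i(f)<r_i(g)\ \ \forall i\in D
\quad\Longrightarrow\quad f\succ_\rp g
\quad\Longrightarrow\quad r_i(f)\le r_i(g)\ \ \forall i\in D.
\]
Such an algorithm never settles a conflict between two members of $D$.

\begin{theorem}\label{thm:olig}
Let $G$ be affine. Every quasi-transitive $G$-admissible aggregation function is oligarchic if and only if the following hold for every $i\in[n]$:
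\begin{itemize}
\item[(O1)] the maps $\vp_i$, $\vp\in G$, have no common fixed point;
\item[(O2)] some $\vp\in G$ has $b_j(\vp)<\min\{1,b_i(\vp)\}$ for all $j\ne i$.
\end{itemize}
\end{theorem}

For $n\ge3$, the group generated by the shift and the rescaling in Corollary~\ref{cor:two} violates (O2) at any $i$ for which $c_i$ is neither largest nor smallest. The two boundaries therefore differ. Two recalibrations still suffice for an oligarchy: for $\ve>0$, take $\vp_j(t)=e^{\ve j}t$ and $\psi_j(t)=e^{\ve/j}t+\ve$. They have no common fixed point, and $(\vp\psi^{i^2})^{-1}$ has log-slopes $-\ve(j+i^2/j)$, which are negative and uniquely largest at $j=i$.

\subsection{Proofs}

The usual proof uses IR to reduce risks to rankings and then argues about decisive sets. A countable group does not allow that reduction. We instead associate with $F$ an order on $\rr^n$. For affine groups, we show that this order is linear up to a bounded error and remove the error by magnification. For flow-generated groups, we show that the order has enough extra symmetries to reduce to the affine case.

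\begin{definition}
A \emph{$G$-order} is an irreflexive, transitive, $G$-invariant relation $\lhd$ on $\rr^n$ that contains $\ll$ and is open in $\rr^n\times\rr^n$. It is \emph{nearly complete} if, whenever $x\lhd y$ fails, $y'\lhd x'$ holds for all $y'\ll y$ and $x'\gg x$.
\end{definition}

By openness and transitivity, a $G$-order is \emph{monotone}: $x'\le x\lhd y\le y'$ implies $x'\lhd y'$. The first lemma adapts the field expansion argument of Arrow and Sen, in the spirit of the weak neutrality of \citet{Roberts80}; see also \citet{Hammond23}.

\begin{lemma}\label{lem:order}
For every quasi-transitive $G$-admissible $F$ there is a $G$-order $\lhd$ such that
\begin{itemize}
\item[(a)] $\rp(f)\lhd\rp(g)$ implies $f\succ_\rp g$;
\item[(b)] $f\succ_\rp g$ implies $x\lhd y$ for all $x\ll\rp(f)$ and $y\gg\rp(g)$.
\end{itemize}
If $F$ is rational, then $\lhd$ is nearly complete.
\end{lemma}

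\begin{proof}
For $f\ne g$, write $(f,x)\succ(g,y)$ if $f\succ_\rp g$ whenever $\rp(f)=x$ and $\rp(g)=y$. By IIH it suffices to check one such profile. Define $x\lhd y$ to mean that $(f,x')\succ(g,y')$ for some $f\ne g$, $x'\gg x$, and $y'\ll y$. This relation is open and $G$-invariant, satisfies (b), and contains $\ll$ by PO.

Suppose that $(f,x')\succ(g,y')$ and $h\notin\{f,g\}$. By PO and quasi-transitivity,
\[
(h,x'')\succ(g,y')\ \text{ for all }x''\ll x',\qquad
(f,x')\succ(h,y'')\ \text{ for all }y''\gg y'.
\]
So either hypothesis can be replaced by a third at an arbitrarily small cost. The cycle
\[
(f,g),\ (h,g),\ (h,f),\ (g,f),\ (g,h),\ (f,h),\ (f,g)
\]
visits all ordered pairs in a triple. Hence any ordered pair of distinct hypotheses can be reached from any other by finitely many replacements, with each side replaced at least once. Dividing the slacks $x'-x$ and $y-y'$ among these replacements proves (a).

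Irreflexivity follows from (a) and the asymmetry of $\succ_\rp$. If $x\lhd y\lhd z$, choose $x'\gg x$ and $z'\ll z$ with $x'\lhd y\lhd z'$. Then $(f,x')\succ(g,y)\succ(h,z')$ by (a), so $x\lhd z$.

Finally, let $F$ be rational, suppose that $x\lhd y$ fails, and let $y'\ll y$ and $x'\gg x$. Choose $x\ll x^1\ll x^2\ll x'$ and $y'\ll y^1\ll y$, and give $f,g,h$ the risks $x^1,y^1,x^2$. Then $f\succ_\rp g$ fails, while $f\succ_\rp h$ by PO. Rationality gives $g\succ_\rp h$, and so $y'\lhd x'$.
\end{proof}

\subsubsection*{Affine groups}

The next lemma uses the doubling argument of \citet{Hyers41}.

\begin{lemma}\label{lem:half}
Let $S\subset\rr^m$, $m\ge1$, be upward closed and closed under addition, with $0\notin S$. Let $M>0$, and suppose that for every $d$, either $d+M\one$ or $-d+M\one$ lies in $S$. Then there is a probability vector $w$, depending only on $S$, such that
\[
\{d:w\cdot d>2M\}\subseteq S\subseteq\{d:w\cdot d\ge0\}.
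\]
\end{lemma}

\begin{proof}
Put $p(d)=\inf\{c:d+c\one\in S\}$. This is finite because $M\one\in S$ and $0\notin S$. It is subadditive and non-increasing, and $p(d+c\one)=p(d)-c$. For $c<p(d)$, the hypothesis applied to $d+(c-M)\one$ gives $p(-d)\le2M-c$. Thus $p(d)+p(-d)\le2M$. Together with $p(d)\le p(d+d')+p(-d')$, this yields
\[
p(d)+p(d')-2M\le p(d+d')\le p(d)+p(d').
\]
Therefore $\ell(d)=\lim_k2^{-k}p(2^kd)$ exists, is additive, and satisfies $p-2M\le\ell\le p$. As $\ell$ is non-increasing and $\ell(\one)=-1$, we have $\ell(d)=-w\cdot d$ for a probability vector $w$. If $w\cdot d>2M$, then $p(d)<0$ and $d\in S$. If $d\in S$, then $\ell(d)\le p(d)\le0$.
\end{proof}

For affine $G$, let $J$ be the set of environments with $b_j=1$ on $G$, and let $I=[n]\setminus J$. We write points as $(u,s)\in\rr^I\times\rr^J$. The group acts on $\rr^J$ by the translations $\tau(\vp)=(a_j(\vp))_{j\in J}$, and $b(\vp)$ denotes the diagonal matrix of slopes on $\rr^I$. We repeatedly use the fact that an additive subgroup of $\rr^m$ lies within bounded distance of every point of its linear span, since it contains a lattice of that span.

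\begin{lemma}\label{lem:lattice}
Suppose that the slopes $b_i$, $i\in I$, are pairwise distinct and that no environment in $I$ has a common fixed point. Then there is $C>0$ such that, for every $G$-order,
\[
(u,s)\lhd(v,t)\ \text{ and }\ v'-u'\ge v-u+C\one\quad\Longrightarrow\quad(u',s)\lhd(v',t).
\]
\end{lemma}

\begin{proof}
The commutator subgroup of $G$ consists of translations that vanish on $J$. Regard it as a subgroup $T$ of $\rr^I$. For $i\in I$, some $\vp_i$ has a unique fixed point and some $\psi_i$ moves it. These maps do not commute, so $T$ has an element with non-zero $i$th coordinate.

By normality, the span of $T$ is invariant under each $b(\vp)$. These matrices span a unital algebra of diagonal matrices that separates coordinates, and such an algebra contains every coordinate projection. Hence $T$ spans $\rr^I$. There is thus a $C$ such that, for all $u,u'$, some $z\in T$ satisfies $u'-u\le z\le u'-u+C\one$. Now $(u',s)\le(u+z,s)\lhd(v+z,t)\le(v',t)$.
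\end{proof}

We allow $|J|>1$ in the next lemma because the nonlinear case will need it.

\begin{lemma}\label{lem:affine}
In addition to the assumptions of Lemma~\ref{lem:lattice}, suppose that $\tau(G)$ is dense in $\rr^J$ and that no $\log b_i$, $i\in I$, is a linear combination of the functions $a_j$, $j\in J$. Then every nearly complete $G$-order has the form
\[
x\lhd y\iff w\cdot x<w\cdot y,
\]
where $w$ is a probability vector that is either a coordinate vector or supported in $J$.
\end{lemma}

\begin{proof}
Write $s\to t$ if $(u,s)\lhd(v,t)$ for some $u,v$. This relation on $\rr^J$ is open and monotone, and it is transitive by Lemma~\ref{lem:lattice}. Being open and invariant under a dense group of translations, it is invariant under all translations. Hence $s\to t$ if and only if $t-s\in E$, for an open, upward closed set $E$ that is closed under addition.

\emph{Case 1: $0\notin E$.} Then $J\ne\emptyset$. By near completeness, $E$ satisfies the hypothesis of Lemma~\ref{lem:half} for every $M>0$. As $E$ is open, $E=\{d:w\cdot d>0\}$ for a probability vector $w$ on $J$. Extend $w$ by zero on $I$. Then $x\lhd y$ implies $w\cdot x<w\cdot y$. If $x\lhd y$ fails, then $y-\ve\one\lhd x+\ve\one$ for all $\ve>0$, and so $w\cdot y\le w\cdot x$.

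\emph{Case 2: $0\in E$.} An open semigroup containing $0$ is all of $\rr^J$. Also $I\ne\emptyset$, by irreflexivity. For $K\ge0$, apply Lemma~\ref{lem:lattice} and monotonicity to a witness of $K\one\to-K\one$. This gives $C_K>0$ with
\begin{equation}\label{eq:cost}
(u,s)\lhd(u+C_K\one,t)\qquad\text{for all $u$ and all }\|s\|_\infty,\|t\|_\infty\le K.
\end{equation}
Let $S=\{d\in\rr^I:(u,0)\lhd(u+d,0)\text{ for all }u\}$. It is upward closed, is closed under addition, and omits $0$. If $(0,0)\lhd(d,0)$, then $d+C\one\in S$. Otherwise, near completeness and \eqref{eq:cost} give
\[
(d-(1+C_1)\one,0)\lhd(d-\one,-\one)\lhd(\one,\one)\lhd((1+C_1)\one,0).
\]
In that case $-d+M\one\in S$ for $M=2+2C_1+C$. Thus Lemma~\ref{lem:half} applies to $S$ and provides a probability vector $w$ on $I$. Passing through the points $(u+C_K\one,0)$ and $(v-C_K\one,0)$, we obtain
\begin{equation}\label{eq:coarse}
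w\cdot(v-u)>2M+2C_K,\quad\|s\|_\infty,\|t\|_\infty\le K
\quad\Longrightarrow\quad(u,s)\lhd(v,t).
\end{equation}

Suppose that $w_i,w_k>0$ for some $i\ne k$, and choose $\vp$ with $b_i(\vp)\ne b_k(\vp)$. The functionals $d\mapsto w\cdot d$ and $d\mapsto w\cdot b(\vp)d$ are linearly independent, so some $d$ has $w\cdot d>0>w\cdot b(\vp)d$. For large $N$, \eqref{eq:coarse} gives both $(0,0)\lhd(Nd,0)$ and $\vp(Nd,0)\lhd\vp(0,0)$. This contradicts invariance and asymmetry. Hence $w$ is the coordinate vector of some $i\in I$.

The subgroup $\{(\tau(\vp),\log b_i(\vp)):\vp\in G\}$ spans $\rr^J\times\rr$, since by our assumptions no non-zero linear functional vanishes on it. So there are $\vp^{(N)}\in G$ with $\tau(\vp^{(N)})$ bounded and $b_i(\vp^{(N)})\to\infty$. If $x_i<y_i$, then \eqref{eq:coarse}, with a fixed $K$, gives $\vp^{(N)}x\lhd\vp^{(N)}y$ for large $N$. Hence $x\lhd y$. Conversely, $x\lhd y$ forces $x_i\le y_i$ by asymmetry, and then $x_i<y_i$ by openness.
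\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dictator} for affine $G$]
As (A2) fails, the slopes are pairwise distinct, and in particular $|J|\le1$. As (A1) fails, there is no common fixed point and $\tau(G)$ is dense. As (A3) fails, the remaining assumption of Lemma~\ref{lem:affine} holds. Apply that lemma to the order from Lemma~\ref{lem:order}. Since $|J|\le1$, $w$ is a coordinate vector, and Lemma~\ref{lem:order}(a) yields a dictator. The inclusion follows from Property~$\alpha$.
\end{proof}

\subsubsection*{Flow-generated groups}

Let $G$ be flow-generated and isolating. We view the risk scales as $n$ disjoint lines. An orbit on a line is an interval, and it is dense because there is no landmark. So $G$ is transitive on each line. Call line $i$ \emph{affine} if an increasing homeomorphism of $\rr$ conjugates all the maps $\vp_i$ to affine maps.

Let $\lie$ be the Lie algebra generated by the push-forwards of the generating tuples under elements of $G$. Let $\lie_i$ be its restriction to line $i$, and $\kk_i$ the kernel of this restriction. For a point $p$ on any of the lines, let $e_p:\lie\to\rr$ be evaluation at $p$. It is non-zero by transitivity.

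We use the orbit theorem of \citet{Sussmann73}: the orbits of a group generated by flows of smooth vector fields are connected immersed submanifolds, whose tangent spaces are spanned by the push-forwards of the generating fields under the group. Brackets of tangent fields are tangent. Thus the tangent space to the $G$-orbit of a tuple of points $(p_1,\dots,p_k)$ is
\begin{equation}\label{eq:tangent}
\{(X(p_1),\dots,X(p_k)):X\in\lie\}.
\end{equation}
By uniqueness of integral curves, the flow of a smooth field that is tangent to every orbit preserves every orbit.

\begin{lemma}\label{lem:twopoint}
Let $p$ lie on line $i$ and $q$ on line $j$, and suppose that $e_p$ and $e_q$ are proportional. Then there is a diffeomorphism $\sigma$ of $\rr$ with $\sigma(p)=q$, $\sigma\circ\vp_i=\vp_j\circ\sigma$ for $\vp\in G$, and $X_j\circ\sigma=\sigma'X_i$ for $X\in\lie$. Consequently $i=j$.
\end{lemma}

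\begin{proof}
By \eqref{eq:tangent}, the orbit of $(p,q)$ is a connected curve and both of its coordinate projections are local diffeomorphisms. A local diffeomorphism from a connected one-dimensional manifold to $\rr$ is injective, and both projections are onto by transitivity. So the orbit is the graph of a diffeomorphism $\sigma$. The two identities say that this graph is invariant under $G$ and tangent to $\lie$. If $i\ne j$, then $\sigma$ would be a common level.
\end{proof}

Longer linear relations force finite dimension. The idea is familiar from the rigidity of webs, and the second half of the proof is the classical argument of Lie for vector fields on a line; see \citet{Olver95}.

\begin{lemma}\label{lem:circuit}
Let $R$ be a finite set of at least three points such that $\{e_p:p\in R\}$ is minimally linearly dependent. If line $i$ meets $R$, then $\dim\lie_i\le3$, and either line $i$ is affine or $\lie_i\cong\mathfrak{sl}_2(\rr)$.
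\end{lemma}

\begin{proof}
Rescale a local coordinate at each $p\in R$, possibly by a negative factor, so that the relation reads $\sum_{p\in R}X(p)=0$. By minimality, the vectors $(X(p))_{p\in R}$ fill this hyperplane. Let $\mathfrak N_k\subseteq\lie$ consist of the fields vanishing to order at least $k$ at every point of $R$.

For $Y\in\mathfrak N_1$, the relation applied to $[X,Y]=XY'-YX'$ gives $\sum_pX(p)Y'(p)=0$ for all $X\in\lie$. So $Y'(p)$ is the same at all $p\in R$. Now let $Y\in\mathfrak N_k$ with $k\ge2$. The field $(\operatorname{ad}X)^{k-1}Y$ lies in $\mathfrak N_1$, so its derivative $X(p)^{k-1}Y^{(k)}(p)$ is independent of $p\in R$. Given $p$, we can choose $X$ to be non-zero at $p$ and zero at another point of $R$, because $|R|\ge3$. Hence $Y^{(k)}(p)=0$. By induction, the fields in $\mathfrak N_2$ have zero Taylor series on $R$.

Since $\mathfrak N_2$ has finite codimension, the Taylor series of $\lie_i$ at a point of $R$ on line $i$ form a space of finite dimension $m$. By transitivity and the $G$-invariance of $\lie$, this holds at every point $p$ of the line. Exactly $m$ finite orders of vanishing occur at $p$. Bracketing with a field that is non-zero at $p$ lowers a positive order by one, so these orders are $0,\dots,m-1$. Choose $Y_0,\dots,Y_{m-1}\in\lie_i$ with these orders. Their Wronskian is non-zero near $p$, whereas the Wronskian of $Y_0,\dots,Y_{m-1},Y$ vanishes identically for every $Y\in\lie_i$. Thus, near $p$, every $Y\in\lie_i$ solves a regular homogeneous linear differential equation of order $m$. The set where $Y$ has zero Taylor series is therefore open as well as closed, and so $\dim\lie_i=m$.

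The bracket of fields of orders $k\ne l$ has order $k+l-1$. For $m\ge2$ this gives $2m-4\le m-1$, so $m\le3$. If $m=3$, the brackets have orders $0,1,2$. Then $\lie_i$ is perfect and has a two-dimensional subalgebra, so it is $\mathfrak{sl}_2(\rr)$.

If $m\le2$, there is a nowhere vanishing field $Z$ whose span is $G$-invariant: a generator of $\lie_i$ if $m=1$, and of $[\lie_i,\lie_i]$ if $m=2$. In the coordinate $\int dt/|Z(t)|$, the group acts transitively by affine maps on an open interval. This interval cannot be bounded. If it is a half-line, a logarithmic coordinate turns the maps into translations of $\rr$. In either case line $i$ is affine.
\end{proof}

The next lemma separates each non-affine line from all the others by an argument of Goursat type.

\begin{lemma}\label{lem:split}
Let line $i$ be non-affine. There is a positive complete smooth vector field $Z$ on it such that every $G$-order is invariant under the flow of $Z$ and under every $\vp_i$, $\vp\in G$, acting on coordinate $i$ alone.
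\end{lemma}

\begin{proof}
\emph{Step 1: the span of the $e_p$ with $p$ on line $i$ meets the span of the other $e_q$ only in zero.} Otherwise there is a finite, minimally dependent set $R$ meeting both line $i$ and another line. Lemma~\ref{lem:twopoint} gives $|R|\ge3$. By Lemma~\ref{lem:circuit}, $\lie_i\cong\mathfrak{sl}_2(\rr)$, and $\dim\lie_j\le3$ for every other line $j$ meeting $R$. For such $j$, the image of $\kk_j$ in $\lie_i$ is an ideal, so it is $0$ or $\lie_i$.

Suppose that it is $0$. Then $\kk_j\subseteq\kk_i$, with equality by dimension. Consider the action of $G$ on $\lie/\kk_i\cong\mathfrak{sl}_2(\rr)$ by push-forward. It includes $\exp(t\operatorname{ad}X)$ for all $t$ and all $X$ in a generating set of this algebra. It therefore includes the whole connected adjoint group, which is transitive on two-dimensional subalgebras. For $p$ on line $i$ and $q$ on line $j$, both $\ker e_p/\kk_i$ and $\ker e_q/\kk_i$ are such subalgebras. Hence $\ker e_{\vp_i(p)}=\vp_*\ker e_p=\ker e_q$ for some $\vp\in G$. This contradicts Lemma~\ref{lem:twopoint}.

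So each of these ideals $\kk_j$ maps onto $\lie_i$. Their intersection does too, because it contains their iterated bracket and $[\lie_i,\lie_i]=\lie_i$. Restricting the relation on $R$ to this intersection shows that the points of $R$ on line $i$ are already dependent. This contradicts minimality.

\emph{Step 2: additional symmetries.} Call a complete smooth field $Z$ on line $i$ \emph{compatible} if $e_q=c\,e_p$ implies $Z(q)=cZ(p)$ for all $p,q$ on that line. Consider $(x,y)\in\rr^{2n}$ and a linear relation among the evaluations at its $2n$ coordinates. By Step~1, the part involving $e_{x_i}$ and $e_{y_i}$ is a relation by itself, and a compatible $Z$ satisfies it. By \eqref{eq:tangent}, the field $Z(x_i)\partial_{x_i}+Z(y_i)\partial_{y_i}$ is thus tangent to every $G$-orbit in $\rr^{2n}$. A $G$-order is a union of such orbits, so the flow of this field preserves it. The $i$th components of the generating tuples are compatible, which proves the claim about the maps $\vp_i$.

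\emph{Step 3: a positive compatible field.} If no two distinct points of line $i$ have proportional evaluations, take $Z=1$. Otherwise, each such pair $p,q$ gives a diffeomorphism $\sigma$ as in Lemma~\ref{lem:twopoint}. The fixed set of $\sigma$ is $G$-invariant and omits $p$, so it is empty. Hence $\sigma$ is increasing, and $e_q=\sigma'(p)e_p$ has a positive constant of proportionality.

Fix one such $\sigma$. The fields in $\lie_i$ descend to the circle $\rr/\langle\sigma\rangle$. By compactness, finitely many of them, say $Y_1,\dots,Y_k$, have no common zero. Then $Z=(Y_1^2+\dots+Y_k^2)^{1/2}$ is smooth and positive. It is complete because it descends to the circle, and compatible because all constants of proportionality are positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dictator} for flow-generated $G$]
Let $\lhd$ be the order from Lemma~\ref{lem:order}. On each affine line choose a coordinate in which $G$ acts affinely. On each other line choose a coordinate in which the flow of $Z$ from Lemma~\ref{lem:split} is translation. These changes are increasing homeomorphisms of $\rr$, so $G$ remains isolating and $\lhd$ remains a nearly complete $G$-order.

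Let $G'$ be generated by the elements of $G$ acting on the affine lines only, together with all translations of each non-affine line. By Lemma~\ref{lem:split}, $\lhd$ is a $G'$-order.

The affine group $G'$ satisfies the assumptions of Lemma~\ref{lem:affine}. Indeed, none of (A1)--(A3) holds among the affine lines. So their slopes are distinct, they have no common fixed points, and $J$ consists of the non-affine lines and at most one affine line, on which the translations are dense. Thus $\tau(G')$ is dense. In an identity $\log b_i=\sum_{j\in J}c_ja_j$ with $i\in I$, translating a non-affine line $j$ shows that $c_j=0$. What remains contradicts either $i\in I$ or the failure of (A3).

Hence $x\lhd y$ if and only if $w\cdot x<w\cdot y$, with $w$ as in Lemma~\ref{lem:affine}. Suppose that $w$ has two positive entries. Both lie in $J$, so one belongs to a non-affine line $j$. Apply $\vp_j$ to that coordinate alone and vary the other coordinate. By Lemma~\ref{lem:split}, $p-q<c$ if and only if $\vp_j(p)-\vp_j(q)<c$, for all $p,q,c\in\rr$. So every $\vp_j$ is a translation, although line $j$ is non-affine. This contradiction shows that $w$ is a coordinate vector. Lemma~\ref{lem:order}(a) and Property~$\alpha$ finish the proof.
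\end{proof}

\subsubsection*{The main results}

We can now assemble the theorems. The constructions they need are given in Section~\ref{sec:possible} and do not depend on the lemmas above.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $G$ is isolating, Lemma~\ref{lem:dictator} rules out CI. If it is not, Proposition~\ref{prop:escape} provides a rational aggregation function satisfying all four axioms. An affine group satisfying none of (A1)--(A3) forces a dictator by Lemma~\ref{lem:dictator}, so it is isolating by Proposition~\ref{prop:escape}. The converse was noted after Definition~\ref{def:escape}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Suppose that one generator has pairwise distinct slopes different from $1$, and that in each environment the other generator moves its fixed point. Then none of (A1)--(A3) holds. This covers the displayed pair and almost every pair. For the group generated by a single $\vp$, the map $\vp_1$ has a fixed point or a closed discrete orbit. Either is a landmark, so Proposition~\ref{prop:escape} applies.
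\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:olig}]
Necessity is Proposition~\ref{prop:nonolig}. Assume (O1) and (O2), and let $\lhd$ be the order from Lemma~\ref{lem:order}. By (O2) and $n\ge2$, the slopes are non-trivial and pairwise distinct. So Lemma~\ref{lem:lattice} applies with $I=[n]$. Put
\[
S=\{d:x\lhd x+d\text{ for all }x\},\qquad
D=\{i:x\lhd y\text{ implies }x_i\le y_i\}.
\]
The set $S$ is upward closed, closed under addition, and invariant under every $b(\vp)$. It contains all $d\gg0$ and omits $0$.

Let $i\notin D$, and take $x\lhd y$ with $x_i>y_i$. After applying an element of $G$ with large $b_i$, we have $x_i-y_i>C$. Then $d=y-x+C\one$ lies in $S$ and has $d_i<0$. Take $\vp$ from (O2), and choose $\eta$ with $\max_{j\ne i}b_j(\vp)<\eta<\min\{1,b_i(\vp)\}$. The vectors
\[
\lceil\eta^{-N}\rceil\,b(\vp)^Nd\in S
\]
have $i$th coordinate tending to $-\infty$ and all other coordinates tending to $0$.

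If $D\ne[n]$, summing over $i\notin D$ gives elements of $S$ that tend to $-\infty$ outside $D$ and to $0$ on $D$. So $S$ contains every vector that is positive on $D$, and this is also true if $D=[n]$. Since $0\notin S$, the set $D$ is non-empty. The two implications defining an oligarchy now follow from parts (a) and (b) of Lemma~\ref{lem:order}.
\end{proof}

\subsection{Summary}

For affine and flow-generated groups, a rational admissible algorithm has a dictator unless one of the three structures in Definition~\ref{def:escape} is present. Each structure involves at most two environments. Collective learning among $n$ environments is therefore possible exactly when it is possible for some pair of them under the restricted group.

\section{Possibility of Collective Intelligence}\label{sec:possible}

Each of the three structures supports a familiar type of objective. Sums and maxima are the classical utilitarian and maximin escapes \citep{Sen70,dAspremont77}. The use of a landmark extends the zero-line escape of \citet{List01}.

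\begin{proposition}\label{prop:escape}
If a group $G$ of recalibrations is not isolating, some rational $G$-admissible aggregation function satisfies CI.
\end{proposition}

\begin{proof}
In each case let $\algo_\rp$ minimize $W(\rp(h))$, comparing pairs lexicographically when $W$ has two components. Rationality and IIH are automatic. Each $W$ below has $W(x)<W(y)$ for $x\ll y$, which gives PO.

\emph{Landmark $\Gamma$ for $i$.} Put $q(t)=\sup(\Gamma\cap(-\infty,t])\in[-\infty,\infty)$, fix $j\ne i$, and let $W(x)=(q(x_i),x_j)$. The map $q$ is non-decreasing and commutes with each $\vp_i$, where $\vp_i(-\infty)=-\infty$. This gives IR($G$). As $q$ is not constant, environment $i$ sometimes overrules all the others. As $q$ is constant on each interval outside $\Gamma$, environment $j$ sometimes overrules $i$. So CI holds.

\emph{Increasing common level.} Let $W(x)=\max\{\sigma(x_i),x_j\}$. Then $W(\vp x)=\vp_j(W(x))$. Each of $i$ and $j$ overrules all other environments when its term is the larger one for both hypotheses.

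\emph{Decreasing common level.} Let $W(x)=(\chi(x),x_j)$, where $\chi$ is the indicator of $x_j>\sigma(x_i)$. The function $\chi$ is non-decreasing and $G$-invariant. Environment $j$ decides when $\chi$ is tied, and $i$ can overrule $j$ by changing $\chi$.

\emph{Common unit.} Let $W(x)=\theta_i(x_i)+\theta_j(x_j)$. Then $W\circ\vp-\lambda(\vp)W$ is constant. By continuity, a fixed gain in either environment outweighs a small enough loss in the other, so CI holds.
\end{proof}

\begin{proposition}\label{prop:nonolig}
If an affine group $G$ violates (O1) or (O2) at some $i$, then some quasi-transitive $G$-admissible aggregation function is not oligarchic. It can be chosen to satisfy Property~$\alpha$.
\end{proposition}

\begin{proof}
If (O1) fails, use the landmark rule above. Since $i$ sometimes overrules all the others, an oligarchy could only be $\{i\}$, and $i$ is not a dictator.

Suppose that (O2) fails. Let $V$ be the span of the additive group $\{(\log b_k(\vp))_{k\in[n]}:\vp\in G\}$. The open cone
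\[
\{\xi:\xi_j<0\text{ and }\xi_j-\xi_i<0\text{ for all }j\ne i\}
\]
misses this group. It also misses $V$, since otherwise it would contain arbitrarily large balls of $V$. Gordan's alternative says that if finitely many linear functionals on $V$ are nowhere all negative, then a non-trivial non-negative combination of them vanishes on $V$. After normalization, we obtain weights $\gamma_j\ge0$ with $\sum_{j\ne i}\gamma_j=1$ and a number $\mu\in[0,1]$ such that
\[
\prod_{j\ne i}b_j(\vp)^{\gamma_j}=b_i(\vp)^\mu\qquad\text{for all }\vp\in G.
\]
Let $\kappa(t)=|t|^\mu$ for $t<0$ and $\kappa(t)=0$ for $t\ge0$, and put
\[
S=\Big\{d\in\rr^n:d_j>0\text{ for all }j\ne i,\ \ \kappa(d_i)<\prod_{j\ne i}d_j^{\gamma_j}\Big\}.
\]
The function $\kappa$ is subadditive and the weighted geometric mean is superadditive, so $S$ is closed under addition. It omits $0$, contains all $d\gg0$, and is preserved by the linear part of every $\vp\in G$.

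Say that $f$ beats $g$ if $\rp(g)-\rp(f)\in S$, and let $\algo_\rp$ select the unbeaten hypotheses. Beating is a strict partial order, so this rule is well defined and quasi-transitive. It is $G$-admissible and satisfies Property~$\alpha$. The vector with $d_i=-1$ and all other entries $2$ lies in $S$, so an oligarchy cannot contain $i$. The vector with $d_i=-1$ and all other entries $1$ does not lie in $S$, so an oligarchy cannot omit $i$.
\end{proof}

The assumption that $G$ is affine or flow-generated cannot be deleted from Theorem~\ref{thm:main}.

\begin{example}\label{ex:stairs}
Let $n=2$. Let $G$ consist of the pairs $(\psi+k,\psi-k)$, where $k\in\zz$ and $\psi$ is an increasing diffeomorphism with $\psi(t+1)=\psi(t)+1$.

This group is isolating. It is transitive on both lines, so it has no landmark. A common level would satisfy both $\sigma(t+1)=\sigma(t)+1$ and $\sigma(t+1)=\sigma(t)-1$. A common unit would force every $\psi$ with two fixed points to be the identity.

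Nevertheless, $W(x)=\min_{m\in\zz}\max\{x_1+m,x_2-m\}$ satisfies $W(\vp x)=\psi(W(x))$ for $\vp=(\psi+k,\psi-k)$. Minimizing $W$ is thus rational and $G$-admissible. It satisfies CI because $W(x_1+1,x_2-1)=W(x_1,x_2)$.
\end{example}

\section{Practical Implications}\label{sec:implications}

\subsection{Social Choice Theory}

With risks read as negative utilities, a rational aggregation function is a social welfare functional in the sense of \citet{Sen70}. \citet{dAspremont77} and \citet{Roberts80} describe the rules available under a list of standard invariance groups, and \citet{Tsui97} treat ratio scales; see \citet{Bossert04} for a survey.

The closest work we know is that of \citet{KW00}. They partition the population into subgroups, each with its own ordinal or cardinal scale and with no comparisons between subgroups. They show that a continuous, weakly Paretian ordering depends on only one subgroup. \citet{Khmelnitskaya02} covers further combinations of standard scales, including some dependent ones. More recently, \citet{Caradonna26} use flows on the space of social states to justify a common utility unit, and derive utilitarian aggregation under the standard unit-comparability group.

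These papers fix the invariance group and describe the rules. Theorem~\ref{thm:main} decides whether a non-dictatorial rule exists for every group in its two classes. It allows arbitrary coupling between individuals, and assumes neither continuity nor neutrality between alternatives. It also reaches groups that are far from dense in the full affine group. For $n=2$, $\ve=1$, and $c_{1,2}=(3\pm\sqrt5)/2$, the group in Corollary~\ref{cor:two} is discrete, and its translations form a lattice. In the same way, Theorem~\ref{thm:olig} identifies the affine groups for which the conclusion of the ordinal oligarchy theorem of \citet{Gibbard14} survives.

\subsection{Multi-source and Federated Learning}

Minimizers of the average, the maximum, or the log-sum-exp of the risks are unaffected when one constant is added to all risks. Corollary~\ref{cor:two} shows what this property costs any rational rule satisfying PO, IIH, and CI. For \emph{every} rescaling with distinct factors different from $1$, there is a profile on which the rescaling changes the rule's output. This remains so when the factors are close to $1$ and known to the designer.

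\subsection{Multi-modal Learning and Heterogeneous Data}

Risks of different types can share a unit that is not visible in their slopes. Suppose that one environment reports a squared error with an unknown offset, and another reports the logarithm of a squared error. A joint change of measurement units acts by $(r_1,r_2)\mapsto(a+e^sr_1,\ s+r_2)$. No weighted sum with two positive weights gives an invariant algorithm, but $r_1+e^{r_2}$ does. This is condition (A3). By Theorem~\ref{thm:main}, it is the only affine escape beyond landmarks and equal slopes.

\section{Discussion and Conclusion}\label{sec:conclusion}

For affine and flow-generated recalibrations, the comparability needed for collective learning is exactly a landmark, a common level, or a common unit. Two affine recalibrations can remove all three, however many environments there are.

The results have three limitations. First, as in \citet{Muandet22}, all risk profiles are allowed, and restricted domains may offer further escapes. Second, CI only excludes a dictator, so our constructions need not be symmetric or use every environment. Third, Example~\ref{ex:stairs} shows that other escapes arise for general groups of homeomorphisms. We do not classify those groups, and we prove the oligarchy classification only in the affine case.

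\end{document}
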